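\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\cc}{\mathsf{c}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\xx}{\mathsf{x}}
\newcommand{\yy}{\mathsf{y}}

\begin{document}

\begin{frontmatter}

\title{The number of memory-$n$ strategies forming symmetric mutual reinforcement learning equilibrium in the repeated prisoners' dilemma game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study deterministic memory-$n$ strategies that are optimal against themselves in the repeated prisoners' dilemma game.
We give a necessary condition for such equilibria which holds for every $n$ and strictly strengthens Ueda's condition for $n=2$.
Of the $2^{4^n}$ strategies, the direct extension of Ueda's condition admits $2^{(5/8+o(1))4^n}$, while ours admits at most $2^{(1/2+o(1))4^n}$.
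We then prove that the exponent $1/2$ is optimal.
For every prisoners' dilemma and every discount factor $\gamma$ near $1$, the number of symmetric equilibria is $2^{\lambda 4^n}$ with $\lambda=1/2-e^{-\Theta(1/(1-\gamma))}+O(\log n/n)$.
We also find the exact discount factor at which this number jumps from one to doubly exponential in $n$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
In the prisoners' dilemma, each player gains by defecting, although both prefer mutual cooperation to mutual defection.
Repetition allows patient players to sustain cooperation and many other outcomes \cite{MaiSam2006}.
Barlo, Carmona and Sabourian showed that this folk theorem survives when players remember only finitely many rounds \cite{BCS2016}, and Askenazi-Golan et al.\ connected finite-memory equilibria to learning dynamics \cite{AMPP2024}.
These results describe the payoffs of equilibria.

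Less is known about the strategies that form equilibria.
Hilbe et al.\ studied the all-or-none strategies for every memory length, and searched the memory-two strategies numerically in a model with errors \cite{HMCN2017}.
Characterizations are available for some classes of reactive strategies, which respond only to the actions of the opponent \cite{GANH2024,LHG2026}.

For players using reinforcement learning, the relevant equilibria are the simultaneous solutions of the two Bellman optimality equations.
Usui and Ueda found that exactly three deterministic memory-one strategies can form a symmetric equilibrium of this kind \cite{UsuUed2021}.
Memory-one strategies in other two-action games were treated in Refs.~\cite{MeyJan2022,Kom2026}.
The work closest to ours is that of Ueda \cite{Ued2023}.
Its main theorem is a necessary condition for memory two, which leaves $2^{11}$ of the $2^{16}$ deterministic strategies.
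That paper also gave three examples, noted that the condition needs refinement, and asked how the set of equilibria grows with the memory length.
To our knowledge, the growth rate has not been determined before.

In this paper, we strengthen the necessary condition, extend it to every memory length $n$, and show that the resulting exponent cannot be improved.
Let $E_n$ be the number of deterministic symmetric equilibria and $\gamma$ the discount factor.
We prove that
\begin{equation}
 \frac12-O\!\left(e^{-\frac{\kappa_2}{1-\gamma}}+\frac{\log n}{n}\right)
 \le \frac{\log_2E_n}{4^n}
 \le \frac12-e^{-\frac{\kappa_1}{1-\gamma}}+O\!\left(\frac{\log n}{n}\right),
 \label{eq:main}
\end{equation}
where $\kappa_1,\kappa_2>0$ and the implied constants depend only on the payoffs.
Thus, for patient players with long memory, the number of symmetric equilibria is roughly the square root of the number of strategies.
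The condition of Ref.~\cite{Ued2023}, extended to memory $n$, gives only the upper bound $5/8+o(1)$.

Section~\ref{sec:model} describes the model.
Section~\ref{sec:structure} proves the necessary condition, and Section~\ref{sec:symmetric} derives the upper bound in Eq.~(\ref{eq:main}) from it.
Section~\ref{sec:example} gives two families of equilibria and locates the critical discount factor.
Section~\ref{sec:optimality} proves the lower bound in Eq.~(\ref{eq:main}).
Section~\ref{sec:conclusion} concludes.

\section{Model}
\label{sec:model}
In each round, each player $a\in\{1,2\}$ chooses $C$ or $D$.
The opponent of $a$ is written $-a$.
We regard the four action profiles
\[
 \cc=(C,C),\qquad \xx=(C,D),\qquad \yy=(D,C),\qquad \dd=(D,D)
\]
as the letters of an alphabet $\Omega$.
We call $\cc,\dd$ \emph{matches} and $\xx,\yy$ \emph{mismatches}.
The payoff vectors are $r(\cc)=(R,R)$, $r(\xx)=(S,T)$, $r(\yy)=(T,S)$ and $r(\dd)=(P,P)$, where $T>R>P>S$ and $2R>T+S$.
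Adding a constant to all payoffs does not affect optimality, so we set $P=0$ in the proofs.
The discount factor satisfies $0<\gamma<1$, and we put
\[
 H=\frac1{1-\gamma},\qquad \Delta=T-S,\qquad \theta=2R-T-S\in(0,\Delta).
\]
Constants named $\kappa$, and those implied by $O(\cdot)$ and $\gtrsim$, are positive and depend only on $(R,S,T,P)$.

Let $n\ge2$.
A \emph{state} is a word $s\in\Omega^n$ listing the last $n$ action profiles \emph{from oldest to newest}.
We write $s\cdot\sigma$ for the state obtained by deleting the first letter of $s$ and appending $\sigma\in\Omega$.
Subwords always consist of consecutive letters.
The map $\pi$ exchanges the players: it swaps $\xx$ and $\yy$, fixes $\cc$ and $\dd$, and acts on words letter by letter.

A deterministic memory-$n$ strategy is a map $f_a:\Omega^n\to\{C,D\}$.
A pair of strategies is a map $f=(f_1,f_2):\Omega^n\to\Omega$, and it is \emph{symmetric} if $f(\pi s)=\pi f(s)$ for all $s$.
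The Bellman optimality equation of player $a$ against $f_{-a}$ is
\begin{equation}
 Q_a^*(\sigma_a,s)=r_a(\sigma)+\gamma\max_{b\in\{C,D\}}Q_a^*(b,s\cdot\sigma),
 \qquad \sigma_{-a}=f_{-a}(s).
 \label{eq:BOE}
\end{equation}
It has a unique solution, and $\max_bQ^*_a(b,s)$ is the largest discounted payoff that $a$ can obtain from $s$ by any behavior \cite{Put1994}.
We use the deterministic equilibria of Refs.~\cite{UsuUed2021,Ued2023}.

\begin{definition}
A pair $f$ is a \emph{mutual reinforcement learning equilibrium}, or briefly an \emph{equilibrium}, if $f_a(s)$ is the unique maximizer of $Q_a^*(\cdot,s)$ for all $a$ and $s$.
We write $\tilde E_n$ for the number of equilibria and $E_n$ for the number of symmetric ones.
\end{definition}

The values of a pair $f$ are defined by $V_a(s)=r_a(f(s))+\gamma V_a(s\cdot f(s))$.
The pair is an equilibrium if and only if
\begin{equation}
 V_a(s)>r_a(\sigma)+\gamma V_a(s\cdot\sigma)
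 \label{eq:strict}
\end{equation}
whenever $\sigma$ differs from $f(s)$ in the action of player $a$ alone.
Indeed, in an equilibrium $V_a(s)=\max_bQ_a^*(b,s)$, which gives Eq.~(\ref{eq:strict}).
Conversely, under Eq.~(\ref{eq:strict}) the function $r_a(\sigma)+\gamma V_a(s\cdot\sigma)$ solves Eq.~(\ref{eq:BOE}).
Since a player can always defect, $V_a\ge0$ in every equilibrium.

\section{Structure of optimal strategies}
\label{sec:structure}
We look for comparisons between strategies in which the unknown values $V_a$ cancel.
Take any set $A\subset\Omega^n$ and any function $h:A\to\mathbb Z$, called the height.
For a map $g=(g_1,g_2):A\to\Omega$ and a state $s\in A$, follow the path $s_0=s$, $s_{i+1}=s_i\cdot g(s_i)$.
Stop at the first index $j=j(s)\ge1$ for which $s_j\notin A$ or $h(s_j)\ne h(s)+j$.
This index exists because $A$ is finite.
We call $(s_j,h(s)+j)$ the \emph{exit} of $s$.
Let $X(g)$ be the multiset of the exits of all $s\in A$, and let
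\[
 J_a(g)=\sum_{s\in A}\ \sum_{i=0}^{j(s)-1}\gamma^{h(s)+i}\,r_a(g(s_i)).
\]
The following necessary condition involves only these finite sums.

\begin{theorem}
\label{th:necessary}
Let $f$ be an equilibrium.
For every $A$, $h$, $a$ and every $g\ne f|_A$,
\begin{equation}
 g_{-a}=f_{-a}|_A\ \text{ and }\ X(g)=X(f|_A)
 \quad\Longrightarrow\quad J_a(g)<J_a(f|_A).
 \label{eq:necessary}
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $g_{-a}=f_{-a}|_A$.
By Eq.~(\ref{eq:strict}), $V_a(s)\ge r_a(g(s))+\gamma V_a(s\cdot g(s))$ for $s\in A$, with equality exactly when $g(s)=f(s)$.
We iterate this along the path from $s$, multiply by $\gamma^{h(s)}$, and sum over $s\in A$.
The result is
\[
 \sum_{s\in A}\gamma^{h(s)}V_a(s)\ \ge\ J_a(g)+\sum_{(t,i)\in X(g)}\gamma^iV_a(t),
\]
with equality exactly when $g=f|_A$.
The left-hand side does not depend on $g$, and the last sum depends on $g$ only through $X(g)$.
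\end{proof}

Sets $A$ with two elements already give the condition of Ref.~\cite{Ued2023}.

\begin{corollary}
\label{cor:ueda}
Let $f$ satisfy condition (\ref{eq:necessary}).
For each $w\in\Omega^{n-1}$, the four profiles $f(\beta w)$, $\beta\in\Omega$, are all matches or all mismatches.
\end{corollary}

\begin{proof}
Otherwise two of them, $f(\beta w)$ and $f(\beta'w)$, differ in the action of exactly one player $a$.
Take $A=\{\beta w,\beta'w\}$ and $h=0$, and let $g$ exchange these two profiles.
Since $(\beta w)\cdot\sigma=(\beta'w)\cdot\sigma$ for all $\sigma$, neither $X$ nor $J_a$ changes.
This contradicts condition (\ref{eq:necessary}).
\end{proof}

Let us count the symmetric pairs with the property in Corollary~\ref{cor:ueda}.
If $w=\pi w$, then $f(\cc w)$ is a match, so all four profiles are matches and $f(\xx w)=f(\yy w)$.
This leaves $8$ choices for each of $2^{n-1}$ words.
Each of the other $(4^{n-1}-2^{n-1})/2$ orbits $\{w,\pi w\}$ has $32$ choices.
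The total is
\begin{equation}
 2^{\frac58 4^n+2^{n-2}}.
 \label{eq:fiveeighths}
\end{equation}
For $n=2$ these are exactly the $2^{11}$ strategies allowed by Theorem~1 of Ref.~\cite{Ued2023}.

Condition (\ref{eq:necessary}) is strictly stronger even for $n=2$.
For a simple example, give the states $\dd\dd,\dd\cc,\dd\yy,\cc\cc,\yy\cc$ the heights $0,1,1,2,2$, and suppose that $f=\cc$ on all five.
Corollary~\ref{cor:ueda} allows this.
However, changing $f(\dd\dd)$ to $\yy$ keeps every exit equal to $(\cc\cc,3)$ and raises $J_1$ by $T-R$.

\section{Number of symmetric equilibria}
\label{sec:symmetric}
We now apply Theorem~\ref{th:necessary} to a set that contains almost half of the states and has few possible exits.

\begin{lemma}
\label{lem:layer}
There are a set $A\subset\Omega^n$ with $A\cap\pi A=\emptyset$ and a function $h:A\cup\pi A\to\mathbb Z$ such that all but $O(4^n/n)$ pairs $(s,\sigma)\in\Omega^n\times\Omega$ are regular.
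Here $(s,\sigma)$ is \emph{regular} if $s$ and $s\cdot\sigma$ both lie in $A$ or both lie in $\pi A$, and $h(s\cdot\sigma)=h(s)+1$.
\end{lemma}

The proof, in \ref{app:layer}, uses the winnowing (or minimizer) method from string algorithms \cite{SWA2003,RHHMY2004}.
The count in part (a) below is analogous to the fact that a maximal cell of a tropical hyperplane arrangement is determined by its coarse type \cite{DJS2012}.

\begin{theorem}
\label{th:upper}
(a) At most $2^{(1/2+O(\log n/n))4^n}$ symmetric pairs satisfy condition (\ref{eq:necessary}).

(b) There is a constant $\kappa_1$ such that
\[
 \frac{\log_2E_n}{4^n}\le\frac12-e^{-\kappa_1H}+O\!\left(\frac{\log n}{n}\right),
\]
and the same holds for $\tilde E_n$ with $1$ in place of $1/2$.
\end{theorem}

\begin{proof}
(a) Take $A$ and $h$ from Lemma~\ref{lem:layer}.
Every pair $(s,\sigma)$ with $s\notin A\cup\pi A$ is irregular, so there are $O(4^n/n)$ such states.
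A symmetric $f$ is determined by its values on these states and on $A$.

Among the pairs satisfying condition (\ref{eq:necessary}), $f|_A$ is determined by $f_2|_A$ and $X(f|_A)$.
Indeed, of two different restrictions with the same data, each would have a larger $J_1$ than the other.
There are at most $2^{|A|}\le2^{4^n/2}$ choices of $f_2|_A$.
Every exit has the form $(s\cdot\sigma,h(s)+1)$ with $(s,\sigma)$ irregular, so there are at most $N=\lceil\kappa4^n/n\rceil$ possible exits.
The number of choices of $X(f|_A)$ is therefore at most
\[
 \binom{4^n+N}{N}\le\left(e\Big(1+\frac{4^n}{N}\Big)\right)^{N}=2^{O(4^n\log n/n)}.
\]

(b) Let $k$ be the least positive integer with $e^{-k/H}<(T-R)|S|/(T\Delta)$.
Then $k=O(H)$, and we choose $\kappa_1$ so that $8^{-k}\ge e^{-\kappa_1H}$.
An equilibrium is determined by $f_2$, so $\tilde E_n\le2^{4^n}$.
If $k>n$, then $8^{-k}<1/n$, and the claims follow from this and (a).

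Let $k\le n$.
For each word $w$ of length $n-k+1$ that does not end in $\yy$, we call the $k$ states $\cc^{k-1-i}w\yy^i$, $0\le i<k$, a \emph{chain}.
The $3\cdot4^{n-k}$ chains are disjoint, since such a state determines $i$ and $w$.

In an equilibrium, player $2$ cannot cooperate on a whole chain.
Suppose otherwise, and let $s=\cc^{k-1}w$.
By defecting forever, player $1$ secures $V_1(s)\ge(1-\gamma^k)HT$.
Let $pH$ be the discounted number of rounds in which the equilibrium play from $s$ is not $\yy$.
Then
\[
 V_1(s)\le H\big(T-p(T-R)\big),\qquad 0\le V_2(s)\le H(S+p\Delta).
\]
Hence $|S|/\Delta\le p\le\gamma^kT/(T-R)$.
Since $\gamma^k\le e^{-k/H}$, this contradicts the choice of $k$.

Each chain thus multiplies our bound on the number of choices of $f_2$ by $1-2^{-k}\le2^{-2^{-k}}$.
This gives $\log_2\tilde E_n\le(1-3\cdot8^{-k})4^n$.

A chain contained in neither $A$ nor $\pi A$ has a state $s$ with $(s,\yy)$ irregular.
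After exchanging $A$ and $\pi A$ if necessary, $A$ therefore contains at least $\frac32 4^{n-k}-O(4^n/n)$ chains.
So $f_2|_A$ has at most $2^{(1/2-8^{-k}+O(1/n))4^n}$ choices, and the count in (a) gives the bound on $E_n$.
\end{proof}

\section{Families of deterministic strategies forming symmetric equilibrium}
\label{sec:example}
Before turning to the sharp exponent, we determine when $\log_2E_n$ is of order $4^n$ at all.
Two families of strategies are enough for this.

\subsection{Grim trigger strategies with optional restart}
\label{sec:grim}
Assume $\gamma>(T-R)/T$, that is, $HR>T$.
Let $f=\cc$ on the states ending in $\cc\cc$, and $f=\dd$ on the states not ending in $\cc$.
On the other $3\cdot4^{n-2}$ states, let $f$ prescribe arbitrary matches.

The value of a state is $HR$ if $f=\cc$ there, and $0$ if $f=\dd$.
A unilateral deviation leads to a state of value $0$, so it yields $T<HR$ in the first case and $S<0$ in the second.
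Every such $f$ is therefore an equilibrium, and $E_n\ge2^{3\cdot4^{n-2}/2}$.

\subsection{Alternating strategies with an entry cost}
\label{sec:alternation}
Assume $\gamma>|S|/T$.
In a mismatch, we call the cooperating player the \emph{donor} and the other the \emph{recipient}.
Endless alternation of $\xx$ and $\yy$ gives the first recipient $U=(T+\gamma S)/(1-\gamma^2)$.
It gives the first donor $S+\gamma U=(S+\gamma T)/(1-\gamma^2)>0$, so $U>T$.
We must prevent a player from escaping mutual defection by starting the alternation alone.

Let $j\ge0$ be the largest integer with $S+\gamma^{j+1}U>0$, and let $n\ge j+4$.
In the following rules, $\sigma$ and $\rho$ are mismatches, $\bar\sigma=\pi\sigma$, and $\beta$ is a letter.
\begin{itemize}
 \item[(F)] If $s$ ends in $\rho\cc\cc$, then $f(s)$ is an arbitrary mismatch.
 \item[(A)] If $s$ ends in $\sigma\sigma\dd^j$, $\rho\cc\cc\sigma$, $\bar\sigma\bar\sigma\dd^j\sigma$, or $\beta\bar\sigma\sigma$ with $\beta\ne\bar\sigma$, then $f(s)=\bar\sigma$.
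 \item[(B)] If $s$ ends in $\beta\sigma$ with $\beta\ne\sigma$ and is not of type (A), then $f(s)=\sigma$.
 \item[(Z)] In all other cases, $f(s)=\dd$.
\end{itemize}
From types (F) and (A), play moves to type (A) and alternates forever.
From type (B), play is $\sigma\dd^j\bar\sigma\sigma\bar\sigma\cdots$, which gives the first donor $S+\gamma^{j+1}U>0$.
Thus, whenever a mismatch is prescribed, the value exceeds $0$ for the donor and $T$ for the recipient.
In particular, all values are nonnegative.

A unilateral deviation from a mismatch appends a match.
Play is then $\dd$ forever, unless the old state ended in $\rho\cc$ or in $\sigma\sigma\dd^i$ with $i<j$.
Those states have type (Z), so this exception does not occur.
The deviation gives the donor $0$ and the recipient $R<T$, and Eq.~(\ref{eq:strict}) holds.

At a state $s$ of type (Z), a deviation by $a$ appends the mismatch $\sigma$ in which $a$ is the donor.
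If $s$ ends in $\sigma$, then it ends in $\sigma\sigma$.
The new state then has the same value as $s$, and $S+\gamma V_a(s)<V_a(s)$.
If $s$ does not end in $\sigma$, the new state has type (B), because type (A) would require $s$ to have type (F), (A) or (B).
The deviation then yields
\[
 S+\gamma(S+\gamma^{j+1}U)=\gamma S+(S+\gamma^{j+2}U)<0\le V_a(s).
\]
Every such $f$ is therefore an equilibrium.
The states of type (F) form $4^{n-3}$ pairs $\{s,\pi s\}$, so $E_n\ge2^{4^{n-3}}$.

\subsection{Critical discount factor}
\begin{theorem}
\label{th:threshold}
Let $\gamma_c=\min\{T-R,\,P-S\}/(T-P)$.
If $\gamma\le\gamma_c$, the only equilibrium for any $n$ is the All-$D$ pair $f\equiv\dd$.
If $\gamma>\gamma_c$, then $E_n\ge2^{4^n/64}$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
The second claim follows from the two families above.
The first uses the usual argument for games with unrestricted memory (cf.\ \cite{Sta1991,MaiSam2006}).
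Let $f$ be an equilibrium, and let $W=\max(V_1+V_2)$ be attained at $s$.

If $f(s)=\cc$, then $W>2T$ by Eq.~(\ref{eq:strict}), and $W\le2R+\gamma W$.
Hence $\gamma>(T-R)/T$.
If $f(s)$ is a mismatch, then $W>T$ and $W\le T+S+\gamma W$.
Hence $\gamma>|S|/T$.
For $\gamma\le\gamma_c$ we must therefore have $f(s)=\dd$, so $W\le\gamma W$ and all values vanish.
Equation~(\ref{eq:strict}) then forces both players to defect everywhere.
\end{proof}

\section{Optimality of the exponent in long memory}
\label{sec:optimality}
In Section~\ref{sec:example}, the actions could be chosen freely on a fixed fraction of the states.
We now show that, for patient players, they can be chosen freely on almost all states.

\begin{theorem}
\label{th:free}
There is a constant $\kappa_2$ with the following property.
For all $n$ and $\gamma$, there are a symmetric pair $f^0$ and a set $F=\pi F\subset\Omega^n$ with
\[
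 |F|\ge\left(1-O\!\left(e^{-\kappa_2H}+\frac{\log n}{n}\right)\right)4^n
\]
such that every pair that equals $f^0$ outside $F$ and prescribes matches on $F$ is an equilibrium.
\end{theorem}

The players keep accounts of promised payoffs.
The accounts compensate exactly for the choice between $\cc$ and $\dd$, and they charge a fine for each mismatch.
They are settled only on rare states.
We use three known devices: promised continuation payoffs \cite{APS1990}, their delivery by deterministic action sequences \cite{FudMas1991}, and special action sequences as signals under finite memory \cite{BCS2016}.
The additional task is to make the states used for signals, settlement and punishment a negligible fraction of $\Omega^n$.

If $n$ or $H$ is below a constant, Theorem~\ref{th:free} holds with $F=\emptyset$ and $f^0\equiv\dd$.
We therefore assume that both exceed a sufficiently large constant.
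Fix an integer $q\ge\max\{16,\,4(R-S)/R\}$.
We may assume $\gamma^q\ge1/2$, and hence $\gamma\ge3/4$.
Put
\begin{gather*}
 m=\Big\lfloor\frac n{8q}\Big\rfloor,\qquad
 \Lambda=\sum_{j=0}^{m-1}\gamma^{qj},\qquad
 K=\frac{\theta\Lambda}8,\qquad
 \varepsilon=\Delta\gamma^{q(m-1)},\\
 v=HR-\frac{\theta\Lambda}2,\qquad
 \eta=\frac vH-\frac{R+S+T}4=\frac{R+\theta}4-\frac{\theta\Lambda}{2H}.
\end{gather*}
We have $\Lambda\le1/(1-\gamma^q)\le2H/q\le H/8$.
Since $\gamma^t\ge1/2$ for $t\le H/2$, we also have $\Lambda\ge\frac12\min\{m,H/(2q)\}$.
It follows that
\begin{equation}
 \frac\theta8\le\eta\le\Delta,\qquad
 \frac{2K}H\le\frac\eta4,\qquad
 S\le\frac vH\le R,\qquad
 K\gtrsim\min\{n,H\}.
 \label{eq:parameters}
\end{equation}
In particular, we may assume $K\ge10\Delta$.
Below, $\|\cdot\|$ is the maximum norm on $\mathbb R^2$.

\begin{lemma}
\label{lem:settle}
If $\|z\|\le2K$, there is an infinite word $\omega$ over $\{\cc,\xx,\yy\}$ such that
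\begin{itemize}
 \item[(i)] all its letters after the first $qm$ are $\cc$;
 \item[(ii)] its discounted payoff to each player $a$ is within $\varepsilon$ of $v+z_a$;
 \item[(iii)] its discounted payoff from any round onward exceeds $T$ for both players.
\end{itemize}
\end{lemma}

See \ref{app:settle} for the proof.
We define the fine $\phi:\mathbb R\to\mathbb R$ in two cases.
\begin{itemize}
 \item Case I, $2\varepsilon\ge\theta/8$: let $\phi\equiv3\Delta$.
 \item Case II, $2\varepsilon<\theta/8$: let $\phi(\zeta)=\eta$ for $\zeta\le0$, and $\phi(\zeta)=3\eta$ for $\zeta>0$.
\end{itemize}
In both cases $2\varepsilon<\phi\le3\Delta$.
Let $I(\sigma)$ be $1$ for mismatches and $0$ for matches.
The \emph{account} $z(u)\in\mathbb R^2$ of a finite word $u$ is $0$ for the empty word, and is extended by
\begin{equation}
 v+z_a(u)=r_a(\sigma)+\phi(z_a(u))I(\sigma)+\gamma\big(v+z_a(u\sigma)\big).
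 \label{eq:account}
\end{equation}
Note that $z_1(\pi u)=z_2(u)$.
If $\|z(u)\|\le K$, then
\begin{equation}
 \|z(u\sigma)\|\le(K+4\Delta)/\gamma\le2K.
 \label{eq:overshoot}
\end{equation}

\begin{lemma}
\label{lem:account}
There are a constant $\kappa_3$ and an integer $\tau\le n/8$, with $\tau\gtrsim\min\{n,e^{\kappa_3H}\}$, such that a uniformly random word of length $\tau$ has a subword $u$ with $\|z(u)\|>K$ with probability at most $4/\tau$.
\end{lemma}

See \ref{app:account} for the proof.

\begin{proof}[Proof of Theorem~\ref{th:free}]
Let $\ell$ be the largest integer with $2^\ell\le\tau/(8\ln\tau)$, and let $M=\tau+qm+2$.
As $n$ and $H$ are large, $1\le\ell\le\tau/2$ and $\tau+2M\le n$.

An \emph{alarm} is a word of $\ell$ mismatches.
A \emph{start word} is a word of length at most $\tau$ that begins with an alarm, ends with $\dd\cc$, and contains no other $\dd\cc$.
Two occurrences of start words that end at different positions cannot overlap, because the later one begins with a mismatch and cannot contain the final $\dd\cc$ of the earlier one.

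If a state contains a start word, its \emph{tail} is the part following the last one, and its \emph{orientation} $o\in\{\xx,\yy\}$ is the last mismatch before the tail.
A state with tail $u$ ends in at most $|u|+1$ consecutive letters $\cc$.
Hence
\begin{equation}
 \text{a state whose tail has length at most $M-2$ does not end in $\cc^M$.}
 \label{eq:short}
\end{equation}

A word $u$ is \emph{open} if $|u|<\tau$, it contains no alarm, and $\|z(u')\|\le K$ for every prefix $u'$, including $u$ itself.
A word is \emph{terminal} if it is not open but consists of an open word followed by one letter.
For a terminal word $u$, Eq.~(\ref{eq:overshoot}) lets us choose a word $\omega_\xx(u)$ as in Lemma~\ref{lem:settle} for $z=z(u)$.
The word $\omega_\yy(u):=\pi\omega_\xx(\pi u)$ has the same three properties.
We divide the states into four disjoint classes.
\begin{itemize}
 \item A state is \emph{settled} if it ends in $\cc^M$. We prescribe $\cc$.
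 \item A state is \emph{free} if it has an open tail. We prescribe an arbitrary match.
 \item A state is \emph{committed} if it is not settled and its tail is a terminal word $u$ followed by a possibly empty prefix of $\omega_o(u)$. We prescribe the next letter of $\omega_o(u)$.
 \item Every other state is \emph{dead}. We prescribe $\dd$.
\end{itemize}
In the third class, $u$ is unique, being the shortest prefix of the tail that is not open.
Let $F$ be the set of free states.
The classes are invariant under $\pi$, and the prescriptions outside $F$ commute with $\pi$.
Together with $\cc$ on $F$, they define $f^0$.
We verify Eq.~(\ref{eq:strict}) for an arbitrary choice of matches on $F$.

\emph{Step 1: tails.}
If $s$ is free or committed with tail $u$, then for every $\sigma$ the state $s\cdot\sigma$ has tail $u\sigma$ and the same orientation.
Indeed, $|u|<2M$ because $s$ is not settled, so the start word remains in memory.
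A new start word would lie inside $u\sigma$, so $u$ would contain an alarm and end in $\dd$.
But the words $\omega_o$ contain no $\dd$.
If $u$ ends in $\dd$, it is therefore an open word followed by $\dd$, and it contains no alarm.

\emph{Step 2: dead states.}
If $s$ is dead and $\sigma\ne\cc$, then $s\cdot\sigma$ is dead.
Indeed, it is not settled and has no new start word.
Either it has no tail, or it has the orientation of $s$ and its tail extends that of $s$.
The tail forms listed for free and committed states are together closed under taking prefixes, so the new tail has neither form.
Thus dead states have value $0$, and a deviation yields $S<0$.

\emph{Step 3: settled and committed states.}
From a committed state, play follows the rest of $\omega_o(u)$.
This remains true when a settled state is reached, since by (\ref{eq:short}) only letters $\cc$ are then left.
Hence $V_a>T$ on committed states, and also $V_a=HR>T$ on settled states.
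It suffices to show that a unilateral deviation $\sigma$ leads to a dead state, since it then yields at most $T$.

At a committed state, Step 1 shows that the new state is neither free nor committed.
It could be settled only if $\sigma=\cc$.
In that case a mismatch was prescribed, so the new tail has length at most $\tau+qm=M-2$, and (\ref{eq:short}) applies.

At a settled state, $\sigma$ is a mismatch.
If the new state has a tail, this tail has length at least $M$ and ends in a mismatch.
So the new state is dead in this case too.

\emph{Step 4: free states.}
Every state $s$ whose tail $u$ is open or terminal satisfies
\begin{equation}
 |V_a(s)-v-z_a(u)|\le\varepsilon.
 \label{eq:promise}
\end{equation}
For terminal $u$, this follows from Step 3 and Lemma~\ref{lem:settle}.
For open $u$, a match $\sigma$ is played, and Eq.~(\ref{eq:account}) gives
\[
 V_a(s)-v-z_a(u)=\gamma\big(V_a(s\cdot\sigma)-v-z_a(u\sigma)\big).
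\]
So Eq.~(\ref{eq:promise}) follows by downward induction on $|u|$.
A unilateral deviation at a free state is a mismatch $\sigma$.
By Eqs.~(\ref{eq:account}) and (\ref{eq:promise}),
\[
 V_a(s)-r_a(\sigma)-\gamma V_a(s\cdot\sigma)\ge\phi(z_a(u))-2\varepsilon>0.
\]
This completes the verification of Eq.~(\ref{eq:strict}).

\emph{Step 5: the size of $F$.}
Choose $s\in\Omega^n$ uniformly, and consider three events.
\begin{itemize}
 \item[(1)] The last $\tau$ letters contain no alarm.
 \item[(2)] Some alarm in $s$ has no $\dd\cc$ anywhere after it.
 \item[(3)] Some subword $u$ of the last $\tau$ letters has $\|z(u)\|>K$.
\end{itemize}
Suppose that none occurs.
Then the last alarm and the first $\dd\cc$ after it delimit a start word.
No alarm follows it, so the rest of $s$ is the tail, and this tail is open.
Hence $s\in F$.

In a block of $2\ell$ letters, the events ``letter $i$ is a match and is immediately followed by an alarm'', $1\le i\le\ell$, are disjoint.
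Each has probability $2^{-\ell-1}$.
Using disjoint blocks, we bound the probability of (1) by
\[
 \exp\!\big(-\ell2^{-\ell-1}\lfloor\tau/(2\ell)\rfloor\big)\le\exp(-\tau2^{-\ell}/8)\le1/\tau.
\]
Event (2) has probability at most $\sum_{i\ge0}2^{-\ell}(15/16)^{\lfloor i/2\rfloor}=32\cdot2^{-\ell}=O(\log\tau/\tau)$.
Event (3) has probability at most $4/\tau$ by Lemma~\ref{lem:account}.
Therefore
\[
 1-\frac{|F|}{4^n}=O\!\left(\frac{\log\tau}\tau\right)=O\!\left(\frac{\log n}n+e^{-\kappa_3H/2}\right),
\]
and we take $\kappa_2=\kappa_3/2$.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{th:main}
For every prisoners' dilemma, Eq.~(\ref{eq:main}) holds uniformly in $n\ge2$ and $0<\gamma<1$.
It also holds for $\tilde E_n$ with $1$ in place of $1/2$.
In particular, as $n\to\infty$ and $\gamma\to1$ at any relative rate,
\[
 E_n=2^{(1/2+o(1))4^n},\qquad \tilde E_n=2^{(1+o(1))4^n}.
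\]
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{th:upper}(b).
Theorem~\ref{th:free} gives $2^{|F|}$ equilibria.
Choosing one match for each orbit of $\pi$ in $F$ gives at least $2^{|F|/2}$ symmetric ones.
\end{proof}

Consequently, no necessary condition can lower the constant $1/2$ in Theorem~\ref{th:upper}(a) for all $\gamma$.
On the other hand, at most a fraction $2^{-(1/8-o(1))4^n}$ of the candidates counted in Eq.~(\ref{eq:fiveeighths}) are equilibria.

\section{Conclusion}
\label{sec:conclusion}
We obtained a necessary condition for deterministic mutual reinforcement learning equilibria of any memory length (Theorem~\ref{th:necessary}), whose simplest case is the memory-two condition of Ref.~\cite{Ued2023}.
It leaves at most $2^{(1/2+o(1))4^n}$ symmetric candidates (Theorem~\ref{th:upper}).
For long memory, actual equilibria attain this exponent up to a gap $e^{-\Theta(1/(1-\gamma))}$ (Theorems~\ref{th:free} and \ref{th:main}).
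The doubly exponential growth sets in as soon as $\gamma$ exceeds $\min\{T-R,P-S\}/(T-P)$ (Theorem~\ref{th:threshold}).

Our counts are asymptotic and do not list the equilibria for a given small $n$.
We also leave open whether $4^{-n}\log_2E_n$ converges for each fixed $\gamma$, and which of these equilibria are reached by learning from typical initial strategies.

\appendix
\section{Proof of Lemma~\ref{lem:layer}}
\label{app:layer}
We may assume that $n$ is large.
Let $k=\lceil2\log_2n\rceil$.
Call a word \emph{generic} if its subwords of length $k$ at all positions, and their images under $\pi$, are all distinct.

In a uniformly random word, a given subword of length $k$ is fixed by $\pi$ with probability $2^{-k}$.
It equals a given earlier subword with probability $4^{-k}$, even if the two overlap, because each of its letters must take a value determined by an earlier letter.
The same holds for the image of an earlier subword under $\pi$.
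A word of length $n+1$ thus fails to be generic with probability at most $(n+1)2^{-k}+(n+1)^24^{-k}=O(1/n)$.

Choose a representative of each orbit $\{w,\pi w\}$ in $\Omega^k$, and a linear order on these orbits.
For a generic state $s$, let $w(s)$ be its subword of length $k$ whose orbit is least, and let $h(s)$ be the number of letters after $w(s)$.
Let $A$ consist of the generic states for which $w(s)$ is the chosen representative.
The set of generic states is then the disjoint union of $A$ and $\pi A$.

Suppose that the word $s\sigma$ of length $n+1$ is generic and that its least subword of length $k$ is neither the first nor the last.
Then $s$ and $s\cdot\sigma$ select this same subword, so $(s,\sigma)$ is regular.
For a fixed generic word and a uniformly random order, the least subword is the first or the last with probability $2/(n-k+2)$.
Hence, for some order, the fraction of irregular pairs is $O(1/n)$.
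\qed

\section{Proof of Lemma~\ref{lem:settle}}
\label{app:settle}
Let $e=r(\xx)-r(\cc)=(S-R,T-R)$ and $e'=r(\yy)-r(\cc)=(T-R,S-R)$.
Then $e+e'=-(\theta,\theta)$ and $\|\alpha e+\beta e'\|\ge\theta\max\{|\alpha|,|\beta|\}$.
Since $\|z\|\le\theta\Lambda/4$, we can write
\[
 (v,v)+z=(HR,HR)+\alpha e+\beta e',\qquad \alpha,\beta\in[\Lambda/4,\,3\Lambda/4].
\]
In particular, $\alpha$ and $\beta/\gamma$ lie in $[0,\Lambda]$.

Put $t_j=\gamma^{qj}$ for $0\le j<m$.
From $t_j\le2t_{j+1}$ we get $t_j\le t_{m-1}+\sum_{i>j}t_i$.
Start from any number in $[0,\Lambda]$ and, for $j=0,\dots,m-1$, subtract $t_j$ whenever the result is nonnegative.
After step $j$ the remainder is at most $t_{m-1}+\sum_{i>j}t_i$.
So there are index sets $B$ and $B'$ such that $\sum_{j\in B}t_j$ and $\sum_{j\in B'}t_j$ are within $t_{m-1}$ of $\alpha$ and $\beta/\gamma$, respectively.

Number the rounds from $0$.
Let $\omega$ have $\xx$ in rounds $qj$ with $j\in B$, $\yy$ in rounds $qj+1$ with $j\in B'$, and $\cc$ elsewhere.
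Property (i) is clear.
The error in (ii) is at most $t_{m-1}(|e_a|+|e'_a|)=\varepsilon$.
Each player receives less than $R$ at most once in any $q$ consecutive rounds.
Every continuation payoff is therefore at least
\[
 HR-\frac{R-S}{1-\gamma^q}\ge HR-\frac{2H(R-S)}q\ge\frac{HR}2,
\]
which exceeds $T$ for large $H$.
\qed

\section{Proof of Lemma~\ref{lem:account}}
\label{app:account}
Equation~(\ref{eq:account}) can be rewritten as
\begin{equation}
 z_a(u\sigma)-z_a(u)=\frac vH-r_a(\sigma)-\phi(z_a(u))I(\sigma)+\frac{z_a(u\sigma)}H.
 \label{eq:increment}
\end{equation}
If $\|z(u)\|\le K$, then Eqs.~(\ref{eq:parameters}) and (\ref{eq:overshoot}) bound the last term by $\eta/4$, and the whole increment by $5\Delta$, in absolute value.

In Case I, $\theta/16\le\Delta e^{-q(m-1)/H}$.
Hence $H\gtrsim n$ and $K\gtrsim n$.
We take $\tau=\lfloor\min\{n/8,\,K/(5\Delta)\}\rfloor$, and the probability in question is zero.

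In Case II, $\gamma^{q(m-1)}<1/2$.
Hence $n>H/2$ and $K\gtrsim H$.
Suppose that some subword has an account of norm greater than $K$, and let $u$ be a shortest one.
The bounds after Eq.~(\ref{eq:increment}) then apply to every step along $u$.

Assume first that $z_a(u)>K$.
Write $u=u'u''$, where $u'$ is the shortest prefix such that $z_a>0$ on $u'$ and on all longer prefixes.
Then $z_a(u')\le5\Delta\le K/2$, and the fine of player $a$ along $u''$ is $3\eta$.
The function
\[
 Y_a^+(\sigma)=\frac vH-r_a(\sigma)-3\eta I(\sigma)+\frac\eta2
\]
has mean zero for uniform $\sigma$ and takes values in an interval of length $4\Delta$.
By Eq.~(\ref{eq:increment}), each increment along $u''$ is at most $Y_a^+(\sigma)-\eta/4$.
So the sum of $Y_a^+$ over the $j\ge1$ letters of $u''$ exceeds $K/2+j\eta/4$.

If $z_a(u)<-K$, we use instead the final stretch on which $z_a\le0$.
The same conclusion then holds for
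\[
 Y_a^-(\sigma)=-\frac vH+r_a(\sigma)+\eta I(\sigma)+\frac\eta2,
\]
which also has mean zero and takes values in an interval of length $4\Delta$.

Hoeffding's inequality \cite{Hoe1963} states that a sum of $j$ independent mean-zero variables, each in an interval of length $L$, exceeds $t>0$ with probability at most $e^{-2t^2/(jL^2)}$.
We have $(K/2+j\eta/4)^2\ge Kj\eta/2$.
For a fixed player, sign and location of $u''$, the probability of such a large sum is thus at most $e^{-K\eta/(16\Delta^2)}$.
There are at most $4\tau^2$ of these choices.
With
\[
 \tau=\left\lfloor\min\left\{n/8,\ e^{K\eta/(48\Delta^2)}\right\}\right\rfloor,
\]
the total probability is at most $4/\tau$.
Since $K\eta\gtrsim H$, this $\tau$ has the required size.
\qed

\end{document}
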